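# Perpetual Spin in Incomplete Attitude Synchronization: A Sharp Threshold for Vanishing Weights in Rooted Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the degree of freedom that incomplete attitude synchronization leaves unactuated. Under the kinematic control law of Pereira, Boskos and Dimarogonas, rigid bodies whose chosen axes start in an open hemisphere align those axes with a constant direction. We ask whether the full attitudes converge. Suppose that the switching graph is rooted at all times, that the weights are bounded and at least a constant times $\theta^a$ at angular distance $\theta$, and that at most $n\ge3$ agents are ever measured by others. We prove that convergence of all attitudes is guaranteed if and only if

$$\frac1{(1+a)^{\lfloor (n-1)/2\rfloor}-1}+\frac1{(1+a)^{\lceil (n-1)/2\rceil}-1}>1 .$$

Otherwise, there is a periodically switching network of $n+1$ agents in which one body makes infinitely many turns about the common axis. The critical order is $2$ for $n=3$ and is asymptotic to $(\ln 9)/n$. Among networks that are strongly connected at all times, the smallest size at which an attitude can fail to converge is $\ln 27/\ln(1+a)$, up to an additive error below six. The main tool is the optimal decay exponent for the area of the convex hull in planar consensus with such weights.

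## I. Introduction

Many coordination tasks for rigid bodies involve a single body axis, such as the boresight of a camera. The goal is then *incomplete* attitude synchronization: these axes must agree, while rotation about them is free. Control laws for this problem are studied in [1]–[3], and laws for the complete problem under switching in [1], [4].

The law of [1] never actuates the rotation about the chosen axis. It allows each link its own weight function, which may vanish at synchronization. If the axes start in an open hemisphere and strongly connected graphs switch with an average dwell time, then the axes converge to a constant unit vector [1]. The state of an agent, however, is a rotation matrix, and [1] does not discuss whether this matrix converges.

The remaining degree of freedom appears in [5], [6]. In [5], gradient laws on undirected graphs are used to determine when agreement of outputs forces agreement of attitudes. In [6], the roll of a single body is stabilized by actuating it. Persistent rotations in directed networks are found in [7], but there the unit vectors themselves fail to synchronize. We know of no work on the convergence of the attitudes when the axes do synchronize over a switching digraph.

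Convergence is not automatic. By a classical theorem of Ishlinskii and of Goodman and Robinson [8], a body with no angular velocity along an axis still turns about it by the solid angle that the axis sweeps. This angle is finite for paths of finite length, which reciprocity of the interactions guarantees [9], [10]. Reciprocity may fail when links are directed or when weights vanish to different orders. The directed theory [11]–[13] controls the diameter of the configuration, whereas the present question depends on its area.

Our main contribution is the exact condition for convergence of the attitudes in rooted networks, in terms of the order $a$ of the weights and the number $n$ of measured agents. The total number of agents needed for failure is thereby determined to within one. In particular, no positive order of vanishing is safe for all network sizes.

The dependence on $n$ arises because a strong link can shield an agent from a weak one. Let agent 2 be tied to agent 1 by a constant weight, and pulled with weight $\theta^a$ toward a point at distance $\theta$. It settles at a distance of order $\theta^{1+a}$ from agent 1. If agent 1 follows only agent 2, again weakly, its speed is of order $\theta^{(1+a)^2}$. We show that two chains of this kind, of nearly equal length, give the smallest decay exponent of the area among all rooted graphs and all switching signals. The central projection that we use is taken from [1], and the propagation of inequalities along a spanning tree follows [11], [12].

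Section II fixes notation, and Section III states the planar result. Section IV reduces the attitude problem to it. Section V establishes the thresholds, and Section VI constructs the spinning networks. The planar result is proved in the appendices.

## II. Notation

The Euclidean norm is $|\cdot|$. For $x,y\in\mathbb R^2$ we write $x\wedge y=\det[x\ y]$, and for $x,y\in\mathbb R^3$ we write $\mathcal S(x)y=x\times y$. For a positive definite matrix $Q$, we set $\|x\|_Q=(x^TQ^{-1}x)^{1/2}$ and denote the corresponding diameter by $\operatorname{diam}_Q$. The Hausdorff distance is $d_H$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of time, and $A\asymp B$ if $A\lesssim B\lesssim A$.

Agent $i$ *follows* agent $j\ne i$ at time $t$ if $j$ belongs to the neighbor set $\mathcal N_i(t)$. A *root* is an agent that can be reached from every other agent along this relation. A graph is *rooted* if it has a root, and *strongly connected* if every agent is a root. Switching is measurable, and solutions are locally absolutely continuous. Throughout, $a>0$ and $p:=1+a$.

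## III. Preliminaries

Consider $n$ points in $\mathbb R^2$ that satisfy

$$\dot x_i=\sum_{j\in\mathcal N_i(t)}\mu_{ij}(t)\,(x_j-x_i),\tag{1}$$

where the coefficients are measurable and, for some $c,C>0$,

$$c\,|x_i(t)-x_j(t)|^a\le\mu_{ij}(t)\le C\qquad\text{for } j\in\mathcal N_i(t).\tag{2}$$

Let $K_t$ be the convex hull of the points at time $t$, and let $\Delta(t)$ be its area. For $n\ge3$, define

$$\gamma_n(a):=\frac1{p^{\lfloor (n-1)/2\rfloor}-1}+\frac1{p^{\lceil (n-1)/2\rceil}-1},\tag{3}$$

which decreases in both $n$ and $a$.

**Theorem 1.** *Let (1)–(2) hold, with a graph that is rooted at all times.*

*i) The sets $K_t$ are nested and shrink to a point.*

*ii) If $n\ge3$, then $\Delta(t)=O(t^{-\beta})$ for every $\beta<\gamma_n(a)$.*

*iii) If the graph is strongly connected at all times and $p^n<27$, then $\Delta(t)=O(t^{-\beta})$ for some $\beta>1$.*

Appendix A contains the proof. Part i) is essentially known [11], [12]. Section VI shows that the exponent in ii) is optimal for all $n\ge3$ and $a>0$.

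## IV. Synchronization

Consider $N\ge2$ agents with attitudes $R_i\in\mathbb{SO}(3)$ and constant body directions $\bar\nu_i\in\mathbb S^2$. Their *axes* are $\nu_i=R_i\bar\nu_i$, and $\theta_{ij}=\arccos\langle\nu_i,\nu_j\rangle$. The closed loop of [1] is

$$\dot R_i=R_i\mathcal S(\omega_i),\qquad \omega_i=\sum_{j\in\mathcal N_i(t)}w_{ij}(\theta_{ij})\,\bar\nu_i\times R_i^T\nu_j .\tag{4}$$

The inertial angular velocity $R_i\omega_i$ is orthogonal to $\nu_i$, and

$$\dot\nu_i=\sum_{j\in\mathcal N_i(t)}w_{ij}(\theta_{ij})\,(\nu_j-\cos\theta_{ij}\,\nu_i).\tag{5}$$

**Assumption 2.** The weights $w_{ij}$ are continuous on $[0,\pi]$ and satisfy $w_{ij}(\theta)\ge c\,\theta^a$ for some $c>0$. The graph is rooted at all times. The initial axes lie in an open hemisphere.

**Definition 1.** An agent is *visible* if some agent follows it at some time.

**Problem 1.** Find all pairs $(n,a)$ for which every $R_i(t)$ converges, in every network that satisfies Assumption 2 and has at most $n$ visible agents.

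### A. The axes as a planar system

Let $\hat\nu$ be the center of the hemisphere, and put $c_i=\langle\hat\nu,\nu_i\rangle$. Identify $\hat\nu^\perp$, oriented by $\hat\nu$, with $\mathbb R^2$, and define

$$x_i=\nu_i/c_i-\hat\nu,\qquad \mu_{ij}=w_{ij}(\theta_{ij})\,c_j/c_i .\tag{6}$$

**Proposition 3.** *Under Assumption 2, the points (6) satisfy (1)–(2) for all $t\ge0$, and the axes converge to a common limit $\nu^\star$.*

*Proof.* While all $c_i$ are positive, differentiating (6) along (5) gives (1). The points therefore stay in their initial convex hull, so the axes stay in a compact subset of the hemisphere. On that subset $c_j/c_i\asymp1$ and $\theta_{ij}\asymp|x_i-x_j|$, which gives (2). Theorem 1 i) now applies to the $N$ points. ∎

After discarding a bounded time interval, we may take $\hat\nu=\nu^\star$. We do so from now on, so that all $x_i$ tend to $0$.

### B. The remaining rotation as an area

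Let $P(\nu)$ be the rotation about $\nu^\star\times\nu$ that takes $\nu^\star$ to $\nu$, with $P(\nu^\star)=I$. The matrix $P(\nu_i(t))^TR_i(t)R_i(0)^TP(\nu_i(0))$ fixes $\nu^\star$. Hence there is a unique continuous angle $\psi_i$ with $\psi_i(0)=0$, called the *twist*, such that

$$R_i(t)=P(\nu_i(t))\,e^{\psi_i(t)\mathcal S(\nu^\star)}P(\nu_i(0))^TR_i(0).\tag{7}$$

Thus $R_i$ converges exactly when $\psi_i$ does. We say that agent $i$ *spins forever* if $|\psi_i(t)|\to\infty$. Its limit set is then the whole circle $\{R:R\bar\nu_i=\nu^\star\}$, although $\omega_i\to0$. The next statement is the solid angle formula [8] in our coordinates.

**Proposition 4.** *There is a continuous function $\kappa$, with $0<\kappa\le\kappa(0)=\frac12$, such that*

$$\dot\psi_i=\kappa(x_i)\;x_i\wedge\dot x_i=\kappa(x_i)\sum_{j\in\mathcal N_i(t)}\mu_{ij}\,x_i\wedge x_j .\tag{8}$$

*Proof.* Let $(\vartheta,\varphi)$ be the colatitude and longitude of $\nu_i$ with respect to $\nu^\star$. The product of the first two factors in (7) has Euler angles $(\varphi,\vartheta,\psi_i-\varphi)$. Its angular velocity along $\nu_i$ is $\dot\psi_i-(1-\cos\vartheta)\dot\varphi$, and this must vanish. Since $x_i\wedge\dot x_i=\tan^2\vartheta\,\dot\varphi$, we obtain (8) with $\kappa=\cos^2\vartheta/(1+\cos\vartheta)$. The relation is linear in the velocities with continuous coefficients, so it extends to $\vartheta=0$. ∎

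## V. Analysis

We first bound the twist, and then state that the bounds are attained.

**Theorem 5.** *Let Assumption 2 hold, with at most $n$ visible agents, where $n\ge3$.*

*i) If $\gamma_n(a)>1$, then every attitude converges.*

*ii) If $\gamma_n(a)\le1$, then $\psi_i(t)=O(t^{1-\gamma_n(a)+\varepsilon})$ for all $i$ and all $\varepsilon>0$.*

*iii) If the visible agents induce a strongly connected graph at all times and $p^n<27$, then every attitude converges.*

*iv) If $N\le3$, then every attitude converges, whatever the value of $a$.*

*Proof.* The visible agents form a closed subsystem whose graph is rooted at all times. Let $K_t$ and $\Delta(t)$ refer to this subsystem. Since $0\in K_t$, we have $|y\wedge y'|\le2\Delta(t)$ for $y,y'\in K_t$.

Fix any agent $i$, visible or not, and put $q=\sum_{j\in\mathcal N_i}\mu_{ij}$. Let $H$ solve

$$\dot H=-qH+2q\Delta,\qquad H(0)=\max_{y\in K_0}|x_i(0)\wedge y| .$$

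For a fixed $y\in K_t$ and $s\le t$,

$$\tfrac{d}{ds}(x_i\wedge y)=-q\,x_i\wedge y+\sum_j\mu_{ij}\,x_j\wedge y,\qquad |x_j(s)\wedge y|\le2\Delta(s).$$

By comparison, $|x_i(t)\wedge y|\le H(t)$. Hence $|\dot\psi_i|\le qH/2$ by (8). Integrating the equation for $H$ gives

$$\int_0^t|\dot\psi_i|\le\tfrac12H(0)+\int_0^tq\Delta\lesssim1+\int_0^t\Delta .\tag{9}$$

With fewer than three visible agents, $\Delta=0$. Otherwise, i)–iii) follow from (9) and Theorem 1.

It remains to prove iv) for three visible agents. The matrix with rows $(1,x_i^T)$ solves the linear system (1), so Liouville's formula gives $\dot\Delta=-\Delta\sum_i\sum_{j\in\mathcal N_i}\mu_{ij}$. By (8), $\sum_i|\dot\psi_i|\le-\dot\Delta$, which is integrable. ∎

**Theorem 6.** *Let $a,T>0$. Each of the following is realized by a network that satisfies Assumption 2, starts with axes arbitrarily close together, and cycles through three graphs, holding each for time $T$.*

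*i) For any $n\ge3$: there are $n+1$ agents, $n$ of them visible. For $t\ge1$, the hull of the visible agents has area $\Delta(t)\gtrsim t^{-\gamma_n(a)}$, and the twist of the remaining agent satisfies*

$$\psi(t)\ge c_0\int_1^ts^{-\gamma_n(a)}ds-C_0\quad\text{for some }c_0,C_0>0 .$$

*ii) For any integer $k$ with $p^k\ge3$: there are $3k+3$ agents, the graph is always strongly connected, and some agent spins forever.*

*iii) For any integer $k$ with $p^k\ge3$: there are $3k$ visible agents, they always induce a strongly connected graph, and some agent spins forever.*

The proof is given in Section VI. The two theorems together solve Problem 1.

**Corollary 7.** *For $n\ge3$, let $a_n$ be the solution of $\gamma_n(a)=1$. The pairs sought in Problem 1 with $n\ge3$ are exactly those with $a<a_n$. In particular,*

$$a_3=2,\qquad a_4=\tfrac{\sqrt{13}-1}{2},\qquad a_{2k+1}=3^{1/k}-1,\qquad na_n\to\ln9 .$$

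*Let $n(a)=\min\{n\ge3:a\ge a_n\}$. Under Assumption 2, the least total number of agents for which an attitude can fail to converge is $n(a)$ or $n(a)+1$, and it equals $4$ when $a\ge2$. Among networks that are always strongly connected, this number lies between $\log_p27$ and $3\lceil\log_p3\rceil+3$.*

Theorem 6 also shows that the growth exponent $1-\gamma_n(a)$ in Theorem 5 ii) is optimal, and that the condition in Theorem 5 iii) is exact when $3$ divides $n$.

## VI. Spinning Networks

We use *strong* links, with weight $1$, and *weak* links, with weight $(1-\cos\theta)^{a/2}$. Since $1-\cos\theta_{ij}=|\nu_i-\nu_j|^2/2$, the right side of (5) is locally Lipschitz, so solutions are unique.

We work in a chart (6). All points start in a disc of small radius $r_0$ about the origin, which they never leave. There, strong links have $\frac12\le\mu_{ij}\le2$, and weak links have $\mu_{ij}\le2|x_i-x_j|^a$. Let $\sigma(t)=\lfloor t/T\rfloor \bmod 3$.

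**Definition 2.** An *arm* of length $k$ consists of agents $1,\dots,k$ that start at one point other than the origin. Agent $1$ is its *head*. The index $k+1$ denotes an agent outside the arm, called its *target*. Each $j\le k$ follows $j+1$ weakly, and each $j$ with $2\le j\le k$ also follows the head strongly.

The three networks are as follows. The agents called *rotors* start at the origin.

1. A root rests at the origin. It is the target of two arms, of lengths $\lfloor(n-1)/2\rfloor$ and $\lceil(n-1)/2\rceil$, which start on the first and second positive coordinate axes. Each arm stays on its axis. One rotor strongly follows the root, the first head or the second head, when $\sigma=0,1,2$ respectively.
2. Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{2\pi\mathrm i/3}$. For $l\in\mathbb Z_3$, arm $l$ has length $k$ and starts at $r_0\zeta^l$. Rotor $l$ strongly follows head $l+\sigma$, and the target of arm $l$ is rotor $l+1-\sigma$. Each of the three graphs contains a cycle through all agents.
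3. The network is that of item 2, except that the target of arm $l$ is head $l+1$. The rotors are then not visible.

In networks 2 and 3, the solution is invariant under multiplication by $\zeta$ combined with a shift of $l$. In all three networks, therefore, the limit in Proposition 3 is the origin.

*Proof of Theorem 6.* Consider one arm, and put $r=|x_1|$. Define

$$b_{k+1}=3r,\qquad b_j=32(2b_{j+1})^p\quad(j=k,\dots,2).$$

Then $b_j$ is a constant times $r^{p^{k+1-j}}$, and $b_2\le\dots\le b_{k+1}$ for small $r_0$. We claim that $|x_j-x_1|\le b_j$ for $2\le j\le k$ at all times, and that in network 2 every rotor position $y$ satisfies $|y|\le2r$.

These inequalities are strict initially. While they hold, we also have $|x_{k+1}-x_1|\le b_{k+1}$, and

$$|\dot x_1|\le2b_2^p\lesssim r^{p^k}.\tag{10}$$

Thus $r$ stays positive, and $|\dot r|/r$ and $|\dot b_j|/b_j$ are as small as we wish when $r_0$ is small. If $|x_j-x_1|=b_j$, then

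$$\tfrac d{dt}|x_j-x_1|\le-\tfrac12b_j+2(2b_{j+1})^p+2b_2^p\le-\tfrac38b_j<\dot b_j .$$

If $|y|=2r$ in network 2, then $\frac d{dt}|y|\le-r/2<2\dot r$. This proves the claim. Integrating (10) gives $r(t)\gtrsim t^{-1/(p^k-1)}$ for $t\ge1$.

In network 1, let $A(t)$ be the diagonal matrix whose columns are the two heads. In networks 2 and 3, let $A(t)$ be multiplication by the complex position of head $0$. By (10), $A^{-1}\dot A\to0$.

Let $y$ be the position of the rotor, or of rotor $0$. It follows the point $A\xi_{\sigma}$, where $(\xi_0,\xi_1,\xi_2)$ is the counterclockwise triangle $((0,0),(1,0),(0,1))$ or $(1,\zeta,\zeta^2)$. The vector $\xi=A^{-1}y$ satisfies

$$\dot\xi=(1+o(1))(\xi_\sigma-\xi)-A^{-1}\dot A\,\xi .$$

This is a vanishing perturbation of the exponentially stable equation $\dot\xi^*=\xi_\sigma-\xi^*$. Hence $\xi-\xi^*\to0$, where $\xi^*$ is the $3T$-periodic solution of the latter. By (8),

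$$\dot\psi=\tfrac12\det A\,\big(\xi^*\wedge\dot\xi^*+o(1)\big).$$

For the first triangle, solving the three linear phases gives

$$\int_0^{3T}\xi^*\wedge\dot\xi^*\,dt=\frac{(1-e^{-T})^3}{1-e^{-3T}}>0 .$$

The second triangle is the image of the first under an orientation-preserving affine map, so its integral is positive too.

Over one period, $\det A$ changes by a factor $1+o(1)$. The increment of $\psi$ over each late period is therefore $\gtrsim\det A$, while $\dot\psi\to0$. In network 1, $2\Delta\ge\det A\gtrsim t^{-\gamma_n(a)}$, which proves i). In networks 2 and 3, $\det A\gtrsim t^{-2/(p^k-1)}\ge t^{-1}$, which proves ii) and iii). ∎

**Remark 8.** For $a=2$ the weights are $1$ and $1-\cos\theta$. Up to constant factors, these are the two weights in the second simulation of [1], although our graphs differ. With $k=1$, network 2 has six agents and satisfies the hypotheses of [1], yet three of its bodies spin forever.

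For $n=3$ and $a\ge2$, network 1 needs no special initial condition. Its heads move along great circles toward the root, so the proof applies to every initial condition in a hemisphere whose three visible axes do not lie on one great circle. Only the sign of $\det A$ may change.

## VII. Conclusions

Incomplete synchronization can bring the axes to rest while a body keeps turning about them. For rooted switching networks that start in a hemisphere, we determined exactly when this can happen, in terms of the order of the weights and the number of visible agents. We also found the optimal growth exponent of the twist. For $a<2$, it remains open whether the least total number of agents is $n(a)$ or $n(a)+1$. The exact least size of a strongly connected example, and the threshold for fixed graphs, are also open.

## Appendix A: Proof of Theorem 1

For an affine function $f$, the numbers $f(x_i)$ satisfy the linear system (1), whose transition matrices are stochastic. Hence the sets $K_t$ are nested. After scaling, we may assume that $K_0$ has diameter at most $1$. In Propositions 9–11, the implicit constants depend only on $n$, $a$ and the constants in (2).

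### A. One unit of time

Fix $t$ and write $K=K_t$. Let $D$ be its diameter and $h$ its minimal width. Let $\mathcal F$ be the cone of affine functions that are nonnegative on $K$. For $f\in\mathcal F$, after time $t$ we have $\frac d{ds}f(x_i)\ge-nCf(x_i)+\sum_j\mu_{ij}f(x_j)$. Therefore, for $t\le s\le s'\le t+1$,

$$f(x_i(s))+\int_s^{s'}\sum_{j\in\mathcal N_i}\mu_{ij}f(x_j)\lesssim f(x_i(s')).\tag{11}$$

Some graph $\mathcal G$ is active for a time at least $2^{-n^2}$ during $[t,t+1]$. Choose $t=s_0<\dots<s_n=t+1$ so that each interval $[s_{l-1},s_l]$ contains an equal share of that time.

Choose any root $r$ of $\mathcal G$ and a spanning tree directed toward it. Let $j(i)$ be the agent that $i\ne r$ follows in this tree. If $i$ is at distance $l$ from $r$ in the tree, put $z_i=x_i(s_l)$. By (11),

$$f(x_i(t))\lesssim f(z_i)\lesssim f(x_i(t+1))\qquad\text{for all } f\in\mathcal F .\tag{12}$$

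**Proposition 9.** *For every $i\ne r$ there are $y_i,y_i'\in K$ such that, with $e_i=y_i'-y_i$, every $f\in\mathcal F$ satisfies*

$$f(y_i)\lesssim f(z_i),\qquad |e_i|^af(y_i')\lesssim f(z_i),\qquad f(z_{j(i)})\lesssim f(y_i').\tag{13}$$

*Proof.* Let $j=j(i)$, and let $l$ be the distance from $i$ to $r$. We take $y_i=x_i(s)$ and $y_i'=x_j(s)$ at a time $s\in[s_{l-1},s_l]$ when $\mathcal G$ is active. The first and third inequalities hold for every such $s$, by (11).

By (2) and (11), the mean of $|x_j-x_i|^af(x_j)$ over these times is $\lesssim f(z_i)$. As functions on $K$, the members of $\mathcal F$ are nonnegative combinations of at most $n$ fixed members, one for each facet of $K$ (or the constant $1$ if $K$ is a point). By Markov's inequality, there is one time $s$ at which each of the corresponding integrands is at most $2n$ times its mean. The second inequality follows by linearity. ∎

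Call an affine function $f$ *supporting* if $\min_Kf=0$ and $W_f:=\max_Kf>0$.

**Proposition 10.** *Let $f$ be supporting with $|\nabla f|=1$, and let $0<\varepsilon<1$. Suppose that at most $k$ agents satisfy $f(x_i(t))<\varepsilon W_f$, and that $r$ is not among them. Then $\min_{K_{t+1}}f\gtrsim(\varepsilon W_f)^{p^k}$.*

*Proof.* Note that $f\le1$ on $K$. For $i\ne r$, either $f(y_i')\le2f(y_i)$ or $|e_i|\ge f(y_i')/2$. In both cases, (13) gives $f(z_{j(i)})^p\lesssim f(z_i)$.

Start from an agent that minimizes $f$ at time $t+1$, and move toward $r$. Within $\min(k,n-1)$ steps we meet an agent with $f(x_i(t))\ge\varepsilon W_f$. Iterating the last inequality and using (12) at both ends gives the claim. ∎

If $D>0$, let $f_+$ and $f_-$ be the two supporting functions whose unit gradients are parallel to a diameter. Then $f_++f_-=D$, so $f(x_r(t))\ge D/2$ for one of them. For that one,

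$$d_H(K_t,K_{t+1})\ge\min_{K_{t+1}}f\gtrsim D^{p^{n-1}}.\tag{14}$$

Nested compact sets converge in the Hausdorff distance, so $D\to0$. This proves Theorem 1 i).

From now on we assume that $\Delta(t)>0$ for all $t$, since otherwise nothing remains to be proved. Define the affinely invariant quantity

$$\rho(t)=\sup_{f\text{ supporting}}\ \frac{\min_{K_{t+1}}f}{W_f}\ \le\ \frac{d_H(K_t,K_{t+1})}{h}.\tag{15}$$

Proposition 10 treats one direction at a time. The next result treats all directions together and uses each link only once.

**Proposition 11.** *Let $Z$ be the set of agents with $x_i(t)-x_r(t)\in\frac18(K-K)$. Let $Q_0$ be positive definite with $\rho(t)\operatorname{diam}_{Q_0}K\le1$. Then there are distinct agents $i_1,\dots,i_m\notin Z$ such that the matrices $Q_l=Q_{l-1}+e_{i_l}e_{i_l}^T$ satisfy*

$$|e_{i_l}|^a\,\|e_{i_l}\|_{Q_{l-1}}\lesssim1\quad(1\le l\le m),\qquad \operatorname{diam}_{Q_m}K\lesssim1 .$$

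*Proof.* Suppose that a set $U$ of agents outside $Z$ has been chosen, and let $Q$ be the current matrix. Below, $\|\cdot\|$, angles and inner products refer to $\|\cdot\|_Q$. Put $L=\operatorname{diam}_QK$. Since $Q\succeq Q_0$, we have $\rho L\le1$. Since $Q\succeq e_ie_i^T$ for $i\in U$, we have $\|e_i\|\le1$ for these $i$.

Some point of $K$ is at distance at least $L/2$ from $x_r(t)$. Consider the unit vectors within angle $\pi/3$ of the direction from $x_r(t)$ to this point. They are covered by the normal cones of at most $n$ vertices. Hence the normal cone of some vertex $x^\circ$ contains a subarc of length $2\pi/(3n)$. Let $b$ be the midpoint of this subarc, and put $f(x)=\langle b,x^\circ-x\rangle$. Then

$$\sin\!\big(\tfrac{\pi}{3n}\big)\,\|x-x^\circ\|\le f(x)\le\|x-x^\circ\|\quad\text{on }K .$$

Moreover $f(x_r(t))\ge L/4$, and so $f(x_i(t))\ge L/8$ for every $i\in Z$.

An agent $i$ that minimizes $f$ at time $t+1$ has $f(z_i)\lesssim\rho L\le1$. For $i\in U$, (13) gives

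$$f(z_{j(i)})\lesssim f(y_i')\le f(y_i)+1\lesssim f(z_i)+1 .$$

Since $r\notin U$, moving toward $r$ brings us to an agent $i\notin U$ with $f(z_i)\lesssim1$.

If $i\in Z$, then $L\lesssim1$ by (12), and we stop. Otherwise, note that $\|e_i\|\lesssim f(y_i)+f(y_i')$ and $|e_i|\le1$. By (13), $|e_i|^a\|e_i\|\lesssim1$, and we add $i$ to $U$. The process ends after at most $n-|Z|$ additions. ∎

### B. Relative progress of the hull

**Proposition 12.** *Suppose that either*

*a) $\lambda>1/\gamma_n(a)$, or*

*b) all graphs are strongly connected, $\lambda>0.995$ and $(1+2\lambda)^3>p^n$.*

*Then $\rho(t)>\Delta(t)^\lambda$ for all large $t$.*

*Proof.* Suppose that $\rho\le\Delta^\lambda$ along a sequence of times tending to infinity. Then $\Delta\to0$. We pass to subsequences whenever needed, so that discrete choices such as $\mathcal G$ are constant and all limits below exist.

By John's theorem [14], there is a centered ellipse $E=\{\|x\|_{M}\le1\}$ with $E\subset K-K\subset\sqrt2E$. Its semiaxes are comparable to $D$ and $h$, and $\Delta\asymp Dh$. Write

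$$D=\Delta^{d+o(1)},\qquad h=\Delta^{\eta+o(1)},\qquad 0\le d\le\eta,\qquad d+\eta=1 .$$

By (14), $\lambda\le d(p^{n-1}-1)$, so $d>0$. Put $u=1+\lambda/\eta$ and $v=1+\lambda/d$. Then

$$\frac1\lambda=\frac1{u-1}+\frac1{v-1}.\tag{16}$$

The normalized points $M^{-1/2}(x_i(t)-x_1(t))$ converge, and the hull $\hat K$ of their limits has nonempty interior. In the same coordinates, $f_\pm/D$ converge to nonconstant affine functions that vanish on two opposite faces $F_\pm$ of $\hat K$. We use three facts.

**(A)** *If exactly $k$ agents tend to a given vertex of $\hat K$, and some root of $\mathcal G$ is not among them, then $u\le p^k$.*

Take a linear form that is minimized on $\hat K$ only at this vertex. Pull it back to a supporting function $f$ with unit gradient. For a small fixed $\varepsilon$, Proposition 10 eventually applies and gives $\rho\gtrsim W_f^{p^k-1}\ge h^{p^k-1}$. Hence $\lambda\le\eta(p^k-1)$.

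**(B)** *If exactly $k$ agents tend to a given one of the faces $F_\pm$, and some root is not among them, then $v\le p^k$.*

This is the same argument for $f_\pm$, for which $W_f=D$.

**(C)** *If $k$ agents, including a root, have the same limit, then $uv\le p^{n-k}$.*

Apply Proposition 11 with this root and $Q_0=2\Delta^{2\lambda}M$. Eventually $|Z|\ge k$, so $m\le n-k$. Write the square roots of the eigenvalues of $Q_l$ as $\Delta^{X_l+o(1)}$ and $\Delta^{Y_l+o(1)}$, with $d\le X_l\le Y_l$. We have $(X_0,Y_0)=(d+\lambda,\eta+\lambda)$. The bound on $\operatorname{diam}_{Q_m}K$ gives $X_m\le d$ and $Y_m\le\eta$. It therefore suffices to show that every step $(X,Y)\to(X',Y')$ satisfies $XY\le pX'Y'$.

Let the step be $Q'=Q+ee^T$, with $\log|e|/\log\Delta\to b\in[d,\infty]$. Interlacing of eigenvalues gives $X'\le X\le Y'\le Y$, and the trace gives $X'=\min(X,b)$. Furthermore,

$$\det Q'=(1+\|e\|_Q^2)\det Q,\qquad |e|^a\|e\|_Q\lesssim1,\qquad\|e\|_Q\le|e|\,\Delta^{-Y+o(1)} .$$

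Consequently,

$$(X-X')+(Y-Y')\le\min\{ab,\ \max(Y-b,0)\}.\tag{17}$$

If $b<X$, then $X'=b$. Using $X\le Y'$ and (17),

$$XY=X'Y'+(X-X')Y'+X(Y-Y')\le X'Y'+aX'Y'=pX'Y' .$$

If $b\ge X$, then $X'=X$. Either $Y'=Y$, or (17) gives first $b\le Y'$ and then $Y\le Y'+ab\le pY'$. This proves (C).

*Case a).* Fix a root. At least two vertices of $\hat K$ differ from its limit, and one of them is the limit of at most $\lfloor(n-1)/2\rfloor$ agents. By (A), $u=p^s$ with $0<s\le\lfloor(n-1)/2\rfloor$. By (C) with $k=1$, $v\le p^{n-1-s}$. The function $s\mapsto1/(p^s-1)$ is convex, so (16) gives

$$\frac1\lambda\ge\frac1{p^s-1}+\frac1{p^{n-1-s}-1}\ge\gamma_n(a),$$

a contradiction.

*Case b).* Every agent is now a root. Since $d\le\frac12$ and $d\eta\le\frac14$,

$$v\ge1+2\lambda,\qquad uv=1+\frac{\lambda+\lambda^2}{d\eta}\ge(1+2\lambda)^2 .$$

Suppose that $\hat K$ is a triangle. Then one of $F_\pm$ is a vertex, and we let $k$ be the number of agents tending to it. Choosing a root outside these agents gives $v\le p^k$, by (B). Choosing a root among them gives $uv\le p^{n-k}$, by (C). Thus $(1+2\lambda)^3\le uv^2\le p^n$, a contradiction.

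Suppose that $\hat K$ has at least four vertices. Then $u\le p^{n/4}$ by (A), and $v\le p^{n/2}$ by (B). With $\chi=1+2\lambda>2.99$, (16) yields

$$2\ge\frac{\chi-1}{\chi^{3/4}-1}+\frac{\chi-1}{\chi^{3/2}-1}.$$

Put $\tau=\chi^{1/4}>1.314$. The last inequality reads $(\tau^4-1)(\tau^3+2)\le2(\tau^6-1)$, which simplifies to

$$\tau^3(\tau-1)^3(\tau+1)\le0 .$$

This is impossible. ∎

### C. End of the proof

For ii), take any $\lambda>1/\gamma_n(a)$. For iii), the condition $p^n<27$ allows us to take $\lambda<1$ in Proposition 12 b).

Let $I_l$ be the set of integers $t$ with $2^{-l-1}<\Delta(t)\le2^{-l}$. It is a finite set of consecutive integers. If it is nonempty, use John's ellipse to map the first of the corresponding polygons affinely into the unit disc, with area $\gtrsim1$. The images of all $K_t$, $t\in I_l$, then have area $\gtrsim1$, and hence width $\gtrsim1$.

For large $l$, (15) and Proposition 12 show that consecutive images are at Hausdorff distance $\gtrsim2^{-\lambda l}$. Proposition 13 below gives $|I_l|\lesssim2^{\lambda l}l^{3n}$. Summing over the levels up to $l$, we obtain $t\lesssim2^{\lambda l}l^{3n}$ for $t\in I_l$. Since $\Delta$ is nonincreasing, $\Delta(t)=O(t^{-\beta})$ for every $\beta<1/\lambda$. This proves ii) and iii). ∎

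## Appendix B: Auxiliary Result

**Proposition 13.** *Let $0<\delta\le1$. A nested sequence of convex polygons in the unit disc, with at most $n$ vertices each and with consecutive Hausdorff distances at least $\delta$, has at most $C_n\delta^{-1}\log^{3n}(e/\delta)$ members.*

*Proof.* Restrict the support functions to the four sides of the square $[-1,1]^2$. On each side they are convex, piecewise affine, uniformly bounded, uniformly Lipschitz and pointwise ordered, with fewer than $n$ kinks. Consecutive functions differ by at least $\delta$ somewhere on one of the sides.

For a pointwise ordered family, call its *count* on a set the largest size of a subfamily that is $\delta$-separated in the supremum norm there. The count is subadditive under splitting of the family. It is also subadditive under splitting of the domain, because each consecutive pair is separated on one of the parts. It therefore suffices to prove the following claim.

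*Claim. An ordered family of convex piecewise affine functions $g$ on $[0,1]$, with $|g|,|g'|\le1$ and at most $k$ kinks each, has count $O(\delta^{-1}\log^{3k}(e/\delta))$.*

All constants below depend only on $k$. Given a bounded number of points and $\tau>0$, the family splits into $O(1+1/\tau)$ groups in each of which the values at these points vary by less than $\tau$. Indeed, since the family is ordered, it suffices to group by the sum of these values. With the two endpoints and $\tau=\delta$, this proves the claim for $k=0$.

Let $k\ge1$. By the Lipschitz bound, and after halving $\delta$, it suffices to work on $[\delta/2,1-\delta/2]$. Cover this set by $O(\log(e/\delta))$ intervals $J$, each at distance at least $(k+1)|J|$ from $0$ and $1$. Fix one of them.

For each $g$, one of the $k+1$ adjacent translates of $J$ on its left has no kink in its interior, and likewise on its right. After splitting the family into $(k+1)^2$ classes, these translates $J_-$ and $J_+$ are the same for all $g$. Let $J^*\supset J$ be the closed interval between them, and let $\ell_\pm$ be the affine extension of $g|_{J_\pm}$. Using the four endpoints of $J_\pm$, we can split the class into $O(1+1/\tau)$ groups in each of which $\ell_\pm$ vary by at most $\tau$ on $J^*$.

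Let $s$ be the distance between the extreme kinks of $g$ in $J^*$, with $s=0$ if there is none, and let $\phi=\ell_+'-\ell_-'$. Then

$$0\le g-\max(\ell_-,\ell_+)\le s\phi\quad\text{on }J^* .$$

Taking $\tau=\delta/4$ shows that the functions with $s\phi\le\delta/4$ contribute $O(1/\delta)$ to the count. The others fall into $O(\log^2(e/\delta))$ dyadic classes, defined by $s\in[s_0,2s_0)$ and $\phi\in[\phi_0,2\phi_0)$. In such a class take $\tau=s_0\phi_0\in[\delta/16,2]$, and consider one group.

The crossing point of $\ell_-$ and $\ell_+$ lies between the extreme kinks. Within the group it varies by at most $2\tau/\phi_0=2s_0$. Hence all kinks of the group in $J^*$ lie in one interval $J'\subset J^*$ of length at most $8s_0$. On each component of $J^*\setminus J'$, the functions are affine and within $\tau$ of each other, so the count there is $O(\tau/\delta)$.

On $J'$, subtract the function $\ell_-$ of one member. The values are then $O(\tau)$, and the slopes are $O(\phi_0+\tau/|J^*|)=O(\phi_0)$. Cut $J'$ into $16$ equal intervals. Each is shorter than $s_0$, so it contains at most $k-1$ kinks of any member. After rescaling, the induction hypothesis bounds the count on $J'$ by $O((\tau/\delta)\log^{3k-3}(e/\delta))$.

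Multiplying by the $O(1/\tau)$ groups, the $O(\log^2(e/\delta))$ dyadic classes and the $O(\log(e/\delta))$ intervals $J$ proves the claim. ∎
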